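# Splitting Points: A Short Proof that the Holographic Loss Has No Spurious Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that every local minimum of the planar holographic loss is an exact match, for arbitrary target multi-sets and arbitrary distinct evaluation points. The known proof rests on the existence and continuity of the roots of a general complex polynomial. Ours needs neither. It spreads coincident predictions over a small regular polygon and then counts dimensions. We also settle the conjectured extension to other dimensions, which holds on the line and fails in every dimension above two.

## 1 Introduction

A model that predicts a set of points, such as the positions of objects in an image, should be trained with a loss that ignores the order of its outputs. Such a loss has a global minimum at every ordering of the correct answer, so convexity cannot be expected. It may therefore also have *spurious* minima, that is, wrong predictions that no small adjustment improves.

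The main result of *Holographic and other Point Set Distances for Machine Learning* (Anonymous, n.d., Proposition 2) is that, in the plane, the holographic loss has no spurious minima. We refer to that work as the original paper. Its proof obtains a better prediction from the roots of an auxiliary polynomial. *Can one simply write a better prediction down?*

### 1.1 The Holographic Loss Function

Identify $\mathbb{R}^2$ with $\mathbb{C}$. For a tuple $Z=(z_1,\dots,z_N)\in\mathbb{C}^N$, put $P_Z(u)=\prod_{j=1}^N(u-z_j)$, and write $\sigma(Z)$ for the reordering of $Z$ by $\sigma\in S_N$.

**Definition 1** (Holographic loss). *Fix a target $Z\in\mathbb{C}^N$, with repetitions allowed, and distinct evaluation points $U=(u_1,\dots,u_N)$. The loss of a prediction $\hat Z\in\mathbb{C}^N$ is*

$$\ell(\hat Z):=L_U^{\mathrm{Hol}}(\hat Z,Z)^2=\frac1N\sum_{i=1}^N\big|P_{\hat Z}(u_i)-P_Z(u_i)\big|^2. \tag{1}$$

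For distinct targets, the choice $U=Z$ gives the *target-centered* loss

$$\ell(\hat Z)=\frac1N\sum_{i=1}^N\prod_{j=1}^N|z_i-\hat z_j|^2. \tag{2}$$

Reading $|\cdot|$ as the Euclidean norm defines (2) for points in any $\mathbb{R}^D$.

### 1.2 Related Work

The original paper contains the only earlier proof we know. It moves $P_{\hat Z}$ along the straight line towards $P_Z$, which lowers (1). To turn this into a motion of points, it factors each intermediate polynomial by the fundamental theorem of algebra. It then invokes the continuity of roots, with multiplicities, in the form given by Ćurgus & Mascioni (2006). This is an instance of the principle that open maps carry local minima to local minima (Nouiehed & Razaviyayn, 2018). Nathanson & Ross (2022) prove the continuity theorem by elementary estimates and induction, and Ross (2022) proves it with infinitesimals. Both take the existence of roots as given.

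Closest to our argument is the work of Legat et al. (2022) on sums of squares of polynomials. In their coprime case, Bézout's identity shows that the residual at a stationary point is orthogonal to itself. We finish in the same way. Kohn et al. (2021) show for linear convolutional networks that non-optimal stationary points correspond to repeated roots, which are also the obstacle here.

Our tools are classical. Extracting a $k$-th root to find a descent direction is the d'Alembert–Argand step in proofs of the fundamental theorem of algebra (see Sjödin, 2013). Perturbing one repeated factor at a time is familiar from the variational analysis of polynomial roots (Burke & Overton, 2001). The basis we use is that of partial fractions. Our contribution is to combine them into a proof that treats simple and repeated points alike.

### 1.3 Scope of This Work

Our main aim is a simpler proof of the planar result at full strength. Section 2 states the result and explains the idea. Appendix A.1 contains the entire proof, which relies on none of the works cited above. Section 3 adds a short derivation of the Hessian at exact matches and an answer to the original paper's conjecture about other dimensions.

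## 2 Splitting Points

### 2.1 The Polygon Move

Suppose that at least $k\ge1$ predictions sit at a point $a$, so that $P_{\hat Z}=(u-a)^kQ$ for a polynomial $Q$. Move $k$ of them to the vertices $a+t\omega^j$ of a regular polygon, where $t\in\mathbb{C}$, $\omega=e^{2\pi i/k}$ and $0\le j<k$. Since

$$\prod_{j=0}^{k-1}(u-a-t\omega^j)=(u-a)^k-t^k, \tag{3}$$

this subtracts exactly $t^kQ$ from $P_{\hat Z}$. For $k=1$, the move just shifts one point.

### 2.2 Local Minima

At a local minimum no small polygon move helps, so the residual $P_{\hat Z}-P_Z$ is orthogonal to every such $Q$. These polynomials form a basis of the space in which the residual lies, so the residual vanishes. This gives the result, whose proof is written out in Appendix A.1.

**Proposition 1** (Proposition 2 of the original paper). *Let $Z$ and $U$ be as in Definition 1, the case $U=Z$ included. The local minima of (1) are exactly the tuples $\sigma(Z)$ with $\sigma\in S_N$. They all have loss zero and are therefore global.*

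Table 1 compares the two proofs. The continuity step of the original can be replaced by a compactness argument. That version still needs the fundamental theorem of algebra, along with a bound on the roots, a convergent subsequence and an identification of its limit. The polygon move makes all of these unnecessary, because the only polynomial it has to factor is the binomial in (3).

Table 1: What each proof requires.

| Step | Original proof | This proof |
|---|---|---|
| The new points exist | Fundamental theorem of algebra | They are $a+t\omega^j$ |
| They are near the old ones | Continuity of roots, with multiplicities | Each moves by $\lvert t\rvert$ |
| Some move lowers the loss | Convexity along a segment | A nonzero vector is not orthogonal to a basis |

### 2.3 Why Several Points Must Move

Let $U=Z$ consist of the $N$-th roots of unity, so that $P_Z=u^N-1$. Writing $P_{\hat Z}=u^N+\sum_{m<N}c_mu^m$, orthogonality of the monomials on $U$ gives

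$$\ell(\hat Z)=|1+c_0|^2+\sum_{m=1}^{N-1}|c_m|^2\;\ge\;1-2\prod_{j=1}^N|\hat z_j|. \tag{4}$$

The prediction $\hat Z=(0,\dots,0)$ has loss $1$. By (4), it cannot be improved unless all $N$ points move. For $N\ge3$, (4) also shows that the gradient there vanishes and the Hessian is positive semidefinite. First- and second-order conditions alone thus cannot prove Proposition 1. The polygon move with $k=N$ and $0<t\le1$ lowers the loss to $(1-t^N)^2$.

## 3 The Target-Centered Loss in Any Dimension

In this section the targets are distinct points of $\mathbb{R}^D$.

### 3.1 Behavior Near Exact Matches

The original paper finds the Hessian by computing all second derivatives. It can also be read directly from (2), as we show in Appendix A.2.

**Proposition 2** (Proposition 3 of the original paper). *At $\hat Z=\sigma(Z)$, the Hessian of (2) is diagonal. Each of the $D$ coordinates of the prediction located at $z_i$ has the diagonal entry $\frac2N\prod_{j\ne i}|z_i-z_j|^2$.*

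### 3.2 Spurious Minima

The original paper conjectures that (2) has no spurious minima in any dimension. On the line, the polygon moves we need turn out to be real. In space, four predictions can become trapped at the center of a tetrahedron. Appendix A.3 proves both claims.

**Proposition 3.** *For $D=1$, every local minimum of (2) is a reordering of $Z$. For every $D\ge3$, there is a target with $N=4$ for which (2) has a strict local minimum of positive loss.*

## 4 Conclusion

The absence of spurious minima in the plane follows from the factorization of $x^k-t^k$ and a dimension count. The proof also shows that any wrong prediction can be improved by one of $N$ explicit families of moves. It works for every inner product on polynomials of degree below $N$, so positive weights and additional evaluation points are covered as well. The guarantee does not extend to $D\ge3$, which includes the four-dimensional setting used for bounding boxes.

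## References

Anonymous. Holographic and other point set distances for machine learning. Manuscript under double-blind review, n.d.

James V. Burke and Michael L. Overton. Variational analysis of the abscissa mapping for polynomials. *SIAM Journal on Control and Optimization*, 39(6):1651–1676, 2001.

Branko Ćurgus and Vania Mascioni. Roots and polynomials as homeomorphic spaces. *Expositiones Mathematicae*, 24(1):81–95, 2006.

Kathlén Kohn, Thomas Merkh, Guido Montúfar, and Matthew Trager. Geometry of linear convolutional networks. *arXiv:2108.01538*, 2021.

Benoît Legat, Chenyang Yuan, and Pablo A. Parrilo. Low-rank univariate sum of squares has no spurious local minima. *arXiv:2205.11466*, 2022.

Melvyn B. Nathanson and David A. Ross. Continuity of the roots of a polynomial. *arXiv:2206.13013*, 2022.

Maher Nouiehed and Meisam Razaviyayn. Learning deep models: Critical points and local openness. *arXiv:1803.02968*, 2018.

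David A. Ross. Yet another proof that the roots of a polynomial depend continuously on the coefficients. *arXiv:2207.00123*, 2022.

Tord Sjödin. A short proof of the fundamental theorem of algebra. *arXiv:1305.7077*, 2013.

## A Mathematical Details

### A.1 Proof of Proposition 1

*Proof.* Let $V$ be the $N$-dimensional space of complex polynomials of degree below $N$. A nonzero element of $V$ cannot vanish at $N$ distinct points, so

$$\langle F,G\rangle=\frac1N\sum_{i=1}^NF(u_i)\overline{G(u_i)}$$

is an inner product on $V$. Put $P=P_{\hat Z}$ and $R=P-P_Z\in V$, so that $\ell(\hat Z)=\|R\|^2$.

Every reordering of $Z$ has $R=0$ and is a global minimum. Conversely, let $\hat Z$ be a local minimum. Consider the $N$ polynomials

$$Q_{a,k}=\frac{P}{(u-a)^k}\in V,$$

where $a$ runs over the distinct entries of $\hat Z$, and $k$ runs from $1$ to the multiplicity of $a$.

*They are orthogonal to $R$.* Fix $Q=Q_{a,k}$ and $\varepsilon>0$, and choose $t\in\mathbb{C}$ with $t^k=\varepsilon\langle R,Q\rangle$. Move $k$ copies of $a$ to the points $a+te^{2\pi ij/k}$, $0\le j<k$. This replaces the factor $(u-a)^k$ of $P$ by $(u-a)^k-t^k$, so the loss becomes

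$$\|R-t^kQ\|^2=\|R\|^2-\varepsilon\big(2-\varepsilon\|Q\|^2\big)\,|\langle R,Q\rangle|^2. \tag{5}$$

The displacement $|t|$ tends to zero with $\varepsilon$, so local minimality forces $\langle R,Q\rangle=0$.

*They form a basis of $V$.* Dividing a linear relation $\sum c_{a,k}Q_{a,k}=0$ by $P$ gives $\sum c_{a,k}(u-a)^{-k}=0$. If some $c_{a,k}$ is nonzero, take the largest such $k$ for that $a$. Multiplying by $(u-a)^k$ and letting $u\to a$ gives $c_{a,k}=0$, a contradiction. So these $N$ elements of $V$ are independent.

Hence $R=0$. That is, $P_{\hat Z}=P_Z$, and $\hat Z$ is a reordering of $Z$. □

### A.2 Proof of Proposition 2

*Proof.* By permutation invariance, it suffices to expand around $\hat Z=Z$. Substituting $\hat z_j=z_j+h_j$ in (2) gives

$$\ell=\frac1N\sum_i|h_i|^2\prod_{j\ne i}|z_i-z_j-h_j|^2=\frac1N\sum_i|h_i|^2\prod_{j\ne i}|z_i-z_j|^2+O(|h|^3).$$

The quadratic term has the stated Hessian. □

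### A.3 Proof of Proposition 3

*Proof.* Let $D=1$, and let $\hat Z$ be a local minimum over $\mathbb{R}^N$. We use the notation of Appendix A.1 with $U=Z$, so that $R(z_i)=P(z_i)$. If an entry $a$ of $\hat Z$ were repeated, then

$$\langle R,Q_{a,2}\rangle=\frac1N\sum_i(z_i-a)^2\,Q_{a,2}(z_i)^2=\|Q_{a,1}\|^2>0.$$

The number $t$ in (5) would then be real, and moving two copies of $a$ to $a\pm t$ would lower the loss for all small $\varepsilon$. So the entries of $\hat Z$ are distinct. The proof in Appendix A.1 now uses only moves with $k=1$ and real $t$, and it shows that $\hat Z$ is a reordering of $Z$.

Now let $D\ge3$. Take the targets

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1),$$

padded with zeros. They satisfy $|z_i|^2=3$ and $\sum_iz_i=0$. For $w\in\mathbb{R}^D$, they also satisfy $\sum_i(z_i\cdot w)^2=4(w_1^2+w_2^2+w_3^2)$. Put $g(w)=\prod_i|z_i-w|^2$, so that $g(0)=81$. Expanding the logarithm near $w=0$ gives

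$$\log\frac{g(w)}{81}=\sum_{i=1}^4\log\Big(1+\frac{|w|^2-2z_i\cdot w}{3}\Big)=\frac43|w|^2-\frac89\big(w_1^2+w_2^2+w_3^2\big)+O(|w|^3).$$

The quadratic part is at least $\frac49|w|^2$, so $g(w)>81$ for all small $w\ne0$. By the inequality of arithmetic and geometric means, every $\hat Z\ne(0,0,0,0)$ sufficiently close to $(0,0,0,0)$ satisfies

$$\ell(\hat Z)=\frac14\sum_{i=1}^4\prod_{j=1}^4|z_i-\hat z_j|^2\ge\Big(\prod_{j=1}^4g(\hat z_j)\Big)^{1/4}>81=\ell(0,0,0,0).$$

Placing all four predictions at the origin is therefore a strict local minimum with loss $81$. □
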